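\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\title{\bf Smoothness Accumulates along a Causal Path:\\ Minimax Rates for Partially Linear Edges in Polytrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
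A candidate edge in a directed acyclic graph is commonly tested from its tail, its head and the other parents of its head. We show that ignoring the remaining variables can cost a polynomial factor. We assume that the rest of the graph is known, that every mechanism has a $\beta$-H\"older density bounded away from zero relative to a Gaussian, and that the edge enters a conditional mean through a partially linear term. Suppose that the graph without the edge is a polytree in which the two endpoints are joined by a collider-free path with $\ell$ edges and $d$-dimensional interior nodes. We prove that the minimax rate for detecting the edge, and for estimating its coefficient, is $n^{-\min\{1/2,\,(\ell+2)\beta/(4\beta+d)\}}$ up to a logarithmic factor. The rate $n^{-1/2}$ is attainable if and only if $\ell\beta\ge d/2$. Procedures that ignore the remaining variables, including the diffusion-based test of Chen, Shen and Pan, cannot beat the classical rate given by $\ell=2$. The upper bound is attained by a product of kernel Laplacians, and the lower bound uses priors built on a sparse grid of scales. Both bounds allow unequal node dimensions.
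\end{abstract}

\section{Introduction}

Scientists often agree on most of a causal graph and disagree about one edge. Tests for such an edge have been developed for Gaussian models \cite{li2020} and for nonlinear models \cite{shi2024}. Chen, Shen and Pan \cite{chen2026} recently proposed a nonparametric test, CEDMI, which resamples the head of the edge from a diffusion model fitted under the null graph. For H\"older mechanisms, they show that the accuracy of their generator depends on the largest dimension of a node and its parents, and that the test has asymptotically correct level. They do not ask how weak an edge can be detected, or whether this too is determined locally. We study these two questions under their regularity assumption.

CEDMI reduces the edge $k\to j$ to a conditional independence statement about $X_k$, $X_j$ and the other parents of $j$. Much is known about this three-variable problem. It cannot be solved without regularity conditions \cite{shah2020,boeken2026,sutherland2026}. Under such conditions there are minimax separation rates in total variation \cite{neykov2021}, and tests based on regression residuals \cite{shah2020}, local permutations \cite{chenhore2026} or generative models \cite{zhang2026}. These results do not exploit a known graph on further variables.

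The closest benchmark comes from semiparametric theory. Robins et al.\ \cite{robins2008,robins2009}, building on Birg\'e and Massart \cite{birge1995}, studied the expected conditional covariance and related parameters, among them the coefficient of a partially linear model \cite{robinson1988}. With two $\beta$-smooth nuisance functions of a $d$-dimensional covariate and a sufficiently regular design, the optimal rate is $n^{-\min\{1/2,\,4\beta/(4\beta+d)\}}$. Root-$n$ inference therefore requires $\beta\ge d/4$. A known graph can reduce the asymptotic variance in the root-$n$ regime \cite{rotnitzky2020,guo2023}, and assumptions on the treatment noise can weaken the requirements on nuisance estimation \cite{mackey2018}. We know of no earlier minimax exponent that improves with the length of a path in the graph.

We make three contributions. All concern a partially linear edge and mechanisms that are H\"older and bounded below.
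\begin{enumerate}[(a)]
\item \textbf{Methodology.} We introduce \emph{relay differencing}, which takes local differences at each of several successive separators between $k$ and $j$. With $\ell-1$ separators, its bias is a product of $\ell$ approximation errors. It estimates no nuisance function.
\item \textbf{A matching lower bound.} Every collider-free path between $k$ and $j$ yields a lower bound for all procedures. For polytrees the bounds agree up to a logarithmic factor. With a common dimension $d$, the exponent is $\min\{1/2,(\ell+2)\beta/(4\beta+d)\}$. It is classical for $\ell=2$, and the contribution is the case $\ell\ge3$.
\item \textbf{The cost of locality.} In the same polytree model, a procedure that reads only $X_k$, $X_j$ and the parents of $j$ is limited to the classical exponent. This covers CEDMI with any dependence measure and any network architecture.
\end{enumerate}

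Section~2 sets up the model and defines the exponent. Section~3 describes the estimator, and Section~4 states the upper and lower bounds. Section~5 evaluates the exponent in examples, and Section~6 lists open questions. All proofs are in the appendices.

\section{Edge inference in a working graph}

Let $\G_0$ be a known directed acyclic graph (DAG) with parent sets $\pa(v)$, and let node $v$ carry a vector $X_v\in\R^{d_v}$. The candidate edge $k\to j$ is absent from $\G_0$, and adding it gives a DAG $\G_1$. We observe $n$ independent copies of $X=(X_v)_v\sim P$.

\subsection{Model and hypotheses}

Fix $\beta>0$. Let $\|f\|_\beta$ be the maximum of the supremum norms of the derivatives of $f$ of order at most $\lceil\beta\rceil-1$ and the H\"older seminorms, with exponent $\beta-\lceil\beta\rceil+1$, of those of the highest order. Let $\mu_v$ be a centred isotropic Gaussian law on $\R^{d_v}$, let $\mu=\bigotimes_v\mu_v$, and fix constants $0<c_1<1<B$.

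\begin{assumption}\label{as:smooth}
The law $P$ factorises according to $\G_1$. For each $v$, the conditional law of $X_v$ given its parents has a $\mu_v$-density $f_v$ with $f_v\ge c_1$ and $\|f_v\|_\beta\le B$, jointly in all arguments.
\end{assumption}

Up to the normalisation of the constants and the convention at integer $\beta$, this is Assumption~1 of \cite{chen2026}. We do not need their restriction $\beta>1$.

To give the edge a size, let $Y$ be the first coordinate of $X_j$. Let $a:\R^{d_k}\to\R$ be a known, non-constant, bounded function with bounded derivatives of all orders. After an affine change we may take $\int a\,d\mu_k=0$ and $\int a^2\,d\mu_k=1$.

\begin{assumption}\label{as:pl}
For some function $\eta$ and some $\theta=\theta(P)\in\R$,
\[
\E[Y\mid X_{\pa(j)},X_k]=\eta(X_{\pa(j)})+\theta\,a(X_k).
\]
\end{assumption}

Let $\cP$ be the class of laws satisfying both assumptions. Let $\cP_0$ consist of the laws satisfying Assumption~\ref{as:smooth} for which $f_j$ does not depend on $x_k$. These satisfy Assumption~\ref{as:pl} with $\theta=0$, so the null hypothesis remains fully nonparametric. The testing risk at separation $\varepsilon>0$ is
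\[
\mathcal R_n(\varepsilon)=\inf_\varphi\Bigl\{\sup_{P\in\cP_0}\E_P\varphi+\sup_{P\in\cP:\,|\theta(P)|\ge\varepsilon}\E_P(1-\varphi)\Bigr\},
\]
where $\varphi$ ranges over all randomised tests.

A procedure is \emph{local} if it uses only the columns $(X_k,X_j,X_{\pa(j)})$. We write $\mathcal R_n^{\loc}$ for the risk over local tests. CEDMI is local: its statistic is computed from these columns, and the only score network it samples from is fitted to $(X_j,X_{\pa(j)})$.

Throughout, $c$ and $C$ are positive constants that depend only on the graph, the dimensions, $\beta,c_1,B,\mu,a$ and fixed auxiliary functions.

\subsection{Treks, relays and the rate exponent}

The lower bound is stated in terms of paths, and the upper bound in terms of separators.

\begin{definition}[Trek and relay]
A \emph{trek} of length $\ell$ is a path of distinct nodes $k=v_0,v_1,\dots,v_\ell=j$ in $\G_0$ without colliders. Its dimensions are $D_i=d_{v_i}$ for $1\le i<\ell$.

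A \emph{relay} of length $\ell\ge2$ is a sequence of disjoint non-empty node sets $S_0=\{k\}$, $S_1,\dots,S_{\ell-1}$, $S_\ell=\{j\}$ with the following property. For $1\le i<\ell$, the set $S_i$ contains no descendant of $j$ and d-separates $S_0\cup\dots\cup S_{i-1}$ from $S_{i+1}\cup\dots\cup S_\ell$ in $\G_0$. Its dimensions are $D_i=\sum_{v\in S_i}d_v$.
\end{definition}

Since $\G_1$ is acyclic, every trek has $\ell\ge2$ and ends with the edge $v_{\ell-1}\to j$.

Suppose that $\G_0$ is a \emph{polytree}, by which we mean that its skeleton has no cycle. Then there is at most one trek. Its nodes form a relay, because the only path between two of them is blocked by any node in between. If there is no trek, then $X_k$ is independent of $X_{\pa(j)}$, and least squares of $Y$ on $a(X_k)$ with an intercept is root-$n$ consistent. We leave that case aside.

Given dimensions $D_1,\dots,D_{\ell-1}$ and $\rho\ge0$, define
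\begin{equation}\label{eq:Gamma}
\Gamma(\rho)=\max\Bigl\{\beta\sum_{e=1}^{\ell}\max(w_{e-1},w_e):\ w_0=w_\ell=0,\ w_i=\frac{1+u_i}{D_i},\ u_i\ge0,\ \sum_{i=1}^{\ell-1}u_i\le\rho\Bigr\}.
\end{equation}
The function $\Gamma$ is continuous, positive and non-decreasing. Set
\begin{equation}\label{eq:gamma}
\rho_*=\min\{\rho\ge0:\Gamma(\rho)\ge(1-\rho)/2\},\qquad \gamma=(1-\rho_*)/2 .
\end{equation}
The objective in \eqref{eq:Gamma} is convex and non-decreasing in $u$, so the maximum is attained by giving all of $\rho$ to one coordinate. If every $D_i$ equals $d$, then $\Gamma(\rho)=\beta(\ell+2\rho)/d$ and
\begin{equation}\label{eq:equal}
\gamma=\min\Bigl\{\frac12,\ \frac{(\ell+2)\beta}{4\beta+d}\Bigr\}.
\end{equation}

\section{Relay differencing}

Fix a relay and write $Z_i=X_{S_i}$. The estimator rests on the following consequences of the model.

\begin{lemma}\label{lem:relay}
For $P\in\cP$, the sequence $Z_0,\dots,Z_{\ell-1}$ is a Markov chain, and
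\[
\E[Y\mid Z_0,\dots,Z_{\ell-1}]=r_\ell(Z_{\ell-1})+\theta a(Z_0)
\]
for some function $r_\ell$. Let $r_1(z)=\E[a(Z_0)\mid Z_1=z]$. For $2\le e<\ell$, let $r_e$ be the density of $(Z_{e-1},Z_e)$ with respect to the product of its marginals. Then $\max_e\|r_e\|_\beta\le C$, and $|\theta|\le\theta_{\max}$ for a constant $\theta_{\max}$.
\end{lemma}

\subsection{The estimator}

For $1\le i<\ell$, choose a bandwidth $\delta_i\in(0,1]$ and two smooth compactly supported functions on $\R^{D_i}$. The first is a cut-off $0\le\chi_i\le1$ that equals one on the unit cube. The second is an even kernel with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Let $K_i$ be this kernel rescaled to bandwidth $\delta_i$, and put
\[
H_i(z,z')=\chi_i(z)\chi_i(z')\,(2K_i-K_i*K_i)(z-z').
\]
For an observation $x$, we write $z_i$ for its $S_i$-block. We regard $Y$ and $a$ as functions of $x$.

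\begin{algorithm}[ht]
\caption{Relay differencing}\label{alg:relay}
\KwIn{$n\ge\ell$ observations, a relay, and bandwidths $\delta_1,\dots,\delta_{\ell-1}$.}
\KwOut{An estimate $\widehat\theta$.}
Form disjoint folds $I_0,\dots,I_{\ell-1}$, each of size $n_0=\lfloor n/\ell\rfloor$\;
For $1\le i<\ell$ and a function $\phi$ of an observation, define
$(\widehat L_i\phi)(x)=n_0^{-1}\sum_{x'\in I_i}H_i(z_i,z_i')\{\phi(x)-\phi(x')\}$\;
For $\phi=Y$ and $\phi=a$, compute
$T(\phi)=n_0^{-1}\sum_{x\in I_0}a(x)\,(\widehat L_1\widehat L_2\cdots\widehat L_{\ell-1}\phi)(x)$\;
\Return $T(Y)/T(a)$ truncated to $[-\theta_{\max},\theta_{\max}]$, or $0$ if $T(a)=0$\;
\end{algorithm}

Each $\widehat L_i$ is a kernel Laplacian that compares observations with nearby values of $Z_i$. It is evaluated only at sample points, so the algorithm takes $O(n^2)$ kernel evaluations and arithmetic operations. For $\ell=2$ it is a density-weighted pairwise difference estimator \cite{powell1989,honore2005} with a twicing kernel \cite{newey2004}. The new step is to compose such operators along the graph.

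\subsection{Bias and variance}

Differencing at $Z_i$ turns a smooth function of $Z_i$ into a small but rough one. Conditioning on an adjacent separator makes it smooth again, so the next difference shrinks it once more. Every link of the relay thus contributes a factor to the bias.

\begin{proposition}\label{prop:bias}
Put $\delta_0=\delta_\ell=1$. For every $P\in\cP$,
\[
|\E\,T(Y-\theta a)|\le C\prod_{e=1}^{\ell}\min(\delta_{e-1},\delta_e)^\beta,
\qquad
\E\,T(a)\ge c-C\max_{1\le i<\ell}\delta_i^\beta .
\]
\end{proposition}

No pair of observations has to be close at two separators at once. The variance therefore involves each dimension $D_i$ separately.

\begin{proposition}\label{prop:var}
For every $P\in\cP$ and $\phi\in L^2(P)$,
\[
\Var T(\phi)\le\frac Cn\prod_{i=1}^{\ell-1}\Bigl(1+\frac1{n\delta_i^{D_i}}\Bigr)\|\phi\|_{L^2(P)}^2 .
\]
\end{proposition}

A further separator with bandwidth $n^{-1/D_i}$ reduces the bias bound by a power of $n$, while the variance bound changes only by a constant.

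\section{Theoretical guarantees}

We first balance Propositions~\ref{prop:bias} and~\ref{prop:var}. We then give the lower bound and compare with local procedures.

\begin{theorem}\label{thm:upper}
Let $\G_0$ be any DAG with a relay, and let $\gamma$ be the exponent \eqref{eq:gamma} of that relay. Run Algorithm~\ref{alg:relay} with $\delta_i=n^{-w_i}$, where $w$ attains $\Gamma(\rho_*)$. There is a constant $C_*$ such that, for all $n\ge\ell$,
\[
\sup_{P\in\cP}\E_P(\widehat\theta-\theta)^2\le C_*n^{-2\gamma}.
\]
The test that rejects when $|\widehat\theta|>(C_*/\alpha)^{1/2}n^{-\gamma}$ has level $\alpha$ on $\cP_0$. Its power is at least $1-\alpha$ at every $P\in\cP$ with $|\theta|\ge2(C_*/\alpha)^{1/2}n^{-\gamma}$.
\end{theorem}

Our main result is the converse.

\begin{theorem}\label{thm:lower}
Let $\G_0$ be any DAG with a trek of length $\ell$, and let $\gamma$ be the exponent \eqref{eq:gamma} of that trek. If $\gamma<1/2$, let $\varepsilon_n=n^{-\gamma}(\log n)^{-\ell^2}$. If $\gamma=1/2$, let $\varepsilon_n$ be any positive sequence with $\varepsilon_n=o(n^{-1/2})$. Then
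\[
\mathcal R_n(\varepsilon_n)\to1,
\qquad
\liminf_{n\to\infty}\ \inf_{\widetilde\theta}\ \sup_{P\in\cP}P\bigl(|\widetilde\theta-\theta|\ge\varepsilon_n/2\bigr)\ge\frac12,
\]
where the infimum is over all estimators.
\end{theorem}

We describe the idea informally. A null law can imitate an edge by passing a signal along the trek through rapidly oscillating random functions, as in \cite{robins2009} for $\ell=2$. Observations that nearly coincide at an interior node can expose the imitation. With a single signal, the oscillation must therefore be very fine at every node. For a common dimension $d$ this gives the separation $n^{-2\ell\beta/(2\ell\beta+d)}$, which is too small when $\ell\ge3$ and $\gamma<1/2$.

We instead superpose many signals, each of which divides a fixed budget of fineness among the nodes in a different way. Their signs follow Smolyak's sparse-grid formula \cite{smolyak1963}. The imitated edge survives the signed sum, whereas the evidence carried by all common patterns of coincidences cancels.

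\begin{corollary}\label{cor:sharp}
Suppose that the nodes of some trek form a relay, as they do whenever $\G_0$ is a polytree with a trek. Then the minimax rate over $\cP$ for testing and for estimation is $n^{-\gamma}$, up to a factor $(\log n)^{\ell^2}$. With the convention $D_0=D_\ell=\infty$, the rate $n^{-1/2}$ is attainable if and only if
\[
\sum_{e=1}^{\ell}\frac{\beta}{\min(D_{e-1},D_e)}\ \ge\ \frac12 .
\]
For a common dimension $d$, the exponent is \eqref{eq:equal} and the condition is $\ell\beta\ge d/2$.
\end{corollary}

This follows from the two theorems, since the displayed sum is $\Gamma(0)$. Our last result shows that the gain requires the non-local columns themselves. Knowing the graph is not enough.

\begin{theorem}\label{thm:local}
Let $\G_0$ be a polytree with a trek of length $\ell$, and put
\[
\gamma_{\loc}=\min\Bigl\{\frac12,\ \frac{4\beta}{4\beta+D_{\ell-1}}\Bigr\}.
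\]
Then $\mathcal R_n^{\loc}(\varepsilon_n)\to1$ whenever $\varepsilon_n=o(n^{-\gamma_{\loc}})$, and a local procedure attains the rate $n^{-\gamma_{\loc}}$. If $\ell\ge3$ and $\beta<D_{\ell-1}/4$, then $\gamma>\gamma_{\loc}$.
\end{theorem}

This is compatible with Theorem~3 of \cite{chen2026}, which concerns only the level of CEDMI. It limits the power that CEDMI can have while its level is controlled uniformly over $\cP_0$.

\section{Examples}

The following values are computed exactly from \eqref{eq:gamma}.

\paragraph{Chains.}
Let $\G_0$ be a directed chain of $d$-dimensional nodes, and test an edge between two nodes that are $\ell$ steps apart. The maximum local dimension of $\G_0$ is $2d$ for every $\ell$. Table~\ref{tab:chain} shows that the optimal exponent nevertheless varies with $\ell$. At $\ell=6$, a coefficient $\theta$ can be detected from order $\theta^{-2}$ observations, whereas a local test needs order $\theta^{-4}$.

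\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
Trek length $\ell$ & $2$ & $3$ & $4$ & $5$ & $\ge6$\\
\midrule
All procedures, $\gamma$ & $1/4$ & $5/16$ & $3/8$ & $7/16$ & $1/2$\\
Local procedures, $\gamma_{\loc}$ & $1/4$ & $1/4$ & $1/4$ & $1/4$ & $1/4$\\
\bottomrule
\end{tabular}
\caption{Optimal exponents on a chain with $\beta=2$ and $d=24$.}\label{tab:chain}
\end{table}

\paragraph{Hubs.}
Two children of a hub are joined by a trek of length two, so local procedures attain the optimal rate. The chain and fork graphs in the inference experiments of \cite{chen2026} also have $\ell=2$. The gap first appears with four nodes.

\paragraph{Unequal dimensions.}
Take $\beta=2$, $\ell=3$ and $(D_1,D_2)=(16,24)$. Differencing only at the parent of $j$ gives the exponent $1/4$, and differencing only at the smaller separator gives $1/3$. Using both gives $\Gamma(\rho)=1/3+\rho/4$, so $\rho_*=2/9$ and $\gamma=7/18$.

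\section{Discussion}

For H\"older mechanisms on a polytree, the difficulty of inference on a partially linear edge depends on the whole trek between its endpoints. Variables that are redundant for identifying the coefficient can improve the rate at which it is estimated.

Several questions remain open. When there are several treks, Theorems~\ref{thm:upper} and~\ref{thm:lower} still apply, but their exponents need not agree. We have not determined the logarithmic factor when $\gamma<1/2$. Our bandwidths depend on $\beta$, our critical value depends on the constants of the class, and the constants in our bounds depend on $\ell$. Practical use would therefore need adaptive tuning and data-driven calibration. Finally, our power guarantee covers an edge of known shape, and the corresponding rate for an unknown shape remains to be found.

\appendix

\section{Proofs of the upper bounds}

We use without comment that bounded H\"older norms remain bounded under products, under reciprocals of functions bounded away from zero, and under integration of some arguments against a finite measure.

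\subsection{Proof of Lemma~\ref{lem:relay}}

Let $P^\circ$ be obtained from $P$ by setting $x_k=0$ inside $f_j$. It factorises according to $\G_0$, and it agrees with $P$ on the nodes other than $j$ and its descendants. Since d-separation implies conditional independence \cite{pearl2009}, the sequence $Z_0,\dots,Z_{\ell-1},X_j$ is a Markov chain under $P^\circ$. This proves the first claim. It also gives
\[
\E[\eta(X_{\pa(j)})\mid Z_0,\dots,Z_{\ell-1}]=\E^\circ[Y\mid Z_{\ell-1}]-\theta a(0)=:r_\ell(Z_{\ell-1}).
\]
The conditional mean of $Y$ given all non-descendants of $j$ is $\eta(X_{\pa(j)})+\theta a(X_k)$, so the second claim follows.

That conditional mean is bounded by $B\int|y|\,d\mu_j$, and $a$ is not constant. Hence $\theta$ is bounded. The $\mu$-densities of $P$ and $P^\circ$, and all their marginals, are bounded below and have bounded H\"older norm. Each $r_e$ is, up to a bounded additive constant, a ratio built from these marginals and from integrals of the densities against $a\,d\mu$ or $y\,d\mu$. Thus $\|r_e\|_\beta\le C$. \qed

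\subsection{Proof of Proposition~\ref{prop:bias}}

Let $g_i$ be the Lebesgue density of $Z_i$, and put $G_i=\chi_ig_i$. Then $G_i$ has compact support and $\|G_i\|_\beta\le C$. The kernel $H_i$ is symmetric, and
\begin{equation}\label{eq:schur}
\sup_z\int|H_i(z,z')|g_i(z')\,dz'\le C,\qquad
\sup_z\int H_i(z,z')^2g_i(z')\,dz'\le C\delta_i^{-D_i}.
\end{equation}
Define
\[
(L_i\phi)(x)=\int H_i(z_i,z_i')\{\phi(x)-\phi(x')\}\,P(dx').
\]
By \eqref{eq:schur} and the Schur test, $L_i$ has norm at most $C$ on $L^\infty$ and on $L^2(P)$, where it is self-adjoint. Write $\langle\cdot,\cdot\rangle_P$ for the inner product of $L^2(P)$, and put $a_0=a$ and $a_i=L_ia_{i-1}$. The folds are independent, so
\begin{equation}\label{eq:mean}
\E\,T(\phi)=\langle a,L_1\cdots L_{\ell-1}\phi\rangle_P=\langle a_{\ell-1},\phi\rangle_P .
\end{equation}

\paragraph{Step 1: one separator.}
For bounded functions $u,v$ on $\R^{D_i}$, let
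\[
\mathcal B_i(u,v)=\iint H_i(z,z')\,u(z)\{v(z)-v(z')\}\,g_i(z)g_i(z')\,dz\,dz'.
\]
This equals $\int u(z)v(z')\,\Lambda_i(dz,dz')$ for a finite signed measure $\Lambda_i$. Put $R_iF=F-K_i*F$. Since $K_i$ is even, in the Lebesgue inner product
\[
\langle F,(2K_i-K_i*K_i)*F'\rangle=\langle F,F'\rangle-\langle R_iF,R_iF'\rangle .
\]
Apply this to $(F,F')=(uvG_i,G_i)$ and to $(uG_i,vG_i)$, and subtract. We obtain
\[
\mathcal B_i(u,v)=\langle R_i(uG_i),R_i(vG_i)\rangle-\langle R_i(uvG_i),R_iG_i\rangle .
\]
All four functions are supported in a fixed compact set. Moreover $\|R_iF\|_\infty\le C\|F\|_\infty$, and Taylor's theorem gives $\|R_iF\|_\infty\le C\delta_i^\beta\|F\|_\beta$. Writing $\|\cdot\|_0$ for the supremum norm, we conclude that
\begin{equation}\label{eq:bilinear}
|\mathcal B_i(u,v)|\le C\delta_i^{\,s+s'}\|u\|_s\|v\|_{s'}\qquad\text{for } s,s'\in\{0,\beta\}.
\end{equation}

\paragraph{Step 2: the whole relay.}
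The function $a_{\ell-1}$ depends only on $Z_0,\dots,Z_{\ell-1}$. By Lemma~\ref{lem:relay}, we may therefore replace $Y-\theta a$ in \eqref{eq:mean} by $\phi_\ell=r_\ell(Z_{\ell-1})$.

For $i<\ell$, let $\phi_i=L_i\phi_{i+1}$, which depends only on $Z_i,\dots,Z_{\ell-1}$, and let $v_i(Z_i)=\E[\phi_{i+1}\mid Z_i]$. The definition of $L_i$ gives $\E[\phi_i\mid Z_i]=L_iv_i$. By the Markov property,
\[
v_{\ell-1}=r_\ell,\qquad v_{i-1}(z')=\mathcal B_i\bigl(r_i(z',\cdot),v_i\bigr)\quad(2\le i<\ell),\qquad \langle a,\phi_1\rangle_P=\mathcal B_1(r_1,v_1).
\]
Hence
\[
\E\,T(Y-\theta a)=\int r_1(z_1)\Bigl\{\prod_{e=2}^{\ell-1}r_e(z_{e-1}',z_e)\Bigr\}r_\ell(z_{\ell-1}')\prod_{i=1}^{\ell-1}\Lambda_i(dz_i,dz_i').
\]

Integrate out the measures $\Lambda_i$ in increasing order of $\delta_i$. Each integration merges the factor containing $z_i$ with the factor containing $z_i'$. Bound the supremum norm of the merged factor by \eqref{eq:bilinear}. In doing so, use the H\"older norm for a factor that is still one of the original $r_e$, and the supremum norm for a factor created earlier. Each $r_e$ is first merged at its interior endpoint with the smaller bandwidth, so it contributes $\min(\delta_{e-1},\delta_e)^\beta$. This proves the first bound.

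\paragraph{Step 3: the denominator.}
Let $\bar a=a-r_1(Z_1)$ and
\[
\bar H_i(z)=\int H_i(z,z')g_i(z')\,dz'=\chi_i(z)^2g_i(z)+O(\delta_i^\beta).
\]
The Markov property gives $\E[\bar a\mid Z_1,\dots,Z_{\ell-1}]=0$. Hence $L_i(\bar aF)=\bar H_i(Z_i)\,\bar aF$ for every bounded function $F$ of $Z_1,\dots,Z_{\ell-1}$. Also
\[
L_1r_1=\chi_1\{R_1^2(r_1G_1)-r_1R_1^2G_1\}=O(\delta_1^\beta)
\]
uniformly. Thus $a_{\ell-1}=\bar a\prod_i\bar H_i(Z_i)+O(\delta_1^\beta)$, and
\[
\E\,T(a)=\E\Bigl[\bar a^2\prod_{i=1}^{\ell-1}\chi_i(Z_i)^2g_i(Z_i)\Bigr]+O\bigl(\max_{1\le i<\ell}\delta_i^\beta\bigr).
\]
The joint $\mu$-density is bounded below, and so is each $g_i$ on the unit cube. Since $\int(a-y)^2d\mu_k\ge1$ for every real $y$, the expectation is at least $c$. \qed

\subsection{Proof of Proposition~\ref{prop:var}}

All norms here are those of $L^2(P)$. Let $T_0(\phi)=n_0^{-1}\sum_{x\in I_0}a(x)\phi(x)$ and $T_i(\phi)=T_{i-1}(\widehat L_i\phi)$. Then $T=T_{\ell-1}$ and $\E\,T_i(\phi)=\langle a_i,\phi\rangle_P$, with $|a_i|\le C$. Let $V_i$ be the least constant such that $\Var T_i(\phi)\le V_i\|\phi\|^2$ for all $\phi$. Clearly $V_0\le C/n$.

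The functional $T_{i-1}$ is independent of the fold $I_i$. Conditioning on that fold gives
\[
\Var T_i(\phi)\le V_{i-1}\,\E\|\widehat L_i\phi\|^2+\Var\langle a_{i-1},\widehat L_i\phi\rangle_P .
\]
For the first term, \eqref{eq:schur} yields
\[
\E\|\widehat L_i\phi\|^2\le\|L_i\phi\|^2+\frac1{n_0}\iint H_i(z_i,z_i')^2\{\phi(x)-\phi(x')\}^2P(dx)P(dx')
\le C\Bigl(1+\frac1{n\delta_i^{D_i}}\Bigr)\|\phi\|^2 .
\]
For the second, $\langle a_{i-1},\widehat L_i\phi\rangle_P$ is the average over $x'\in I_i$ of
\[
F(x')=\int a_{i-1}(x)H_i(z_i,z_i')\{\phi(x)-\phi(x')\}\,P(dx),
\]
and $\|F\|\le C\|\phi\|$ by the Schur test. Therefore $V_i\le C\{1+(n\delta_i^{D_i})^{-1}\}V_{i-1}+C/n$, and the claim follows by induction. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

With the stated bandwidths, $(n\delta_i^{D_i})^{-1}=n^{u_i}$ and $\sum_iu_i\le\rho_*$. By Proposition~\ref{prop:var}, both $T(a)$ and $T(Y-\theta a)$ have variance at most $Cn^{\rho_*-1}=Cn^{-2\gamma}$. By Proposition~\ref{prop:bias}, $|\E\,T(Y-\theta a)|\le Cn^{-\Gamma(\rho_*)}\le Cn^{-\gamma}$. The same proposition gives a constant $c_0>0$ with $\E\,T(a)\ge2c_0$ for large $n$. Since $T$ is linear, Chebyshev's inequality gives
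\[
\E(\widehat\theta-\theta)^2\le c_0^{-2}\,\E\bigl[T(Y-\theta a)^2\bigr]+4\theta_{\max}^2P\{T(a)<c_0\}\le Cn^{-2\gamma}.
\]
The remaining values of $n$ are covered by the truncation. The claims about the test follow from Markov's inequality. \qed

\section{Proofs of the lower bounds}

Let $b$ be the multiple of $\tanh(y)$ with $\int yb\,d\mu_j=1$, and note that $\int b\,d\mu_j=0$.

If $\varepsilon_n=o(n^{-1/2})$, compare $\mu\in\cP_0$ with the law of $\mu$-density $1+\varepsilon_na(x_k)b(x_j)$. For large $n$ the latter lies in $\cP$ and has $\theta=\varepsilon_n$. Their $\chi^2$-divergence is $o(1/n)$, so $\mathcal R_n(\varepsilon_n)\to1$. This settles the testing claims with exponent $1/2$. The estimation claim of Theorem~\ref{thm:lower} always follows from the testing claim, by considering the test $\mathbf 1\{|\widetilde\theta|\ge\varepsilon_n/2\}$.

In the remaining constructions, nodes off the trek are independent of everything else and have laws $\mu_v$. We discard them. A point is now $x=(x_0,\dots,x_\ell)$, where $x_i$ belongs to node $v_i$, and $\mu$ is the product Gaussian law on these coordinates.

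\subsection{Comparing mixtures through clusters}

Fix $M\ge n$. For $1\le i<\ell$ and integers $t\ge0$, let
\[
\delta_{i,t}=(2^tM)^{-1/D_i}.
\]
Two points are \emph{neighbours} if $\|x_i-x_i'\|_\infty<2\delta_{i,0}$ for some $1\le i<\ell$. Draw $8n$ independent points from $\mu$, and call the connected components of their neighbour graph \emph{clusters}. Matching moments on small groups of design points is also the strategy of \cite{shen2020} for variance estimation. Here we first use rejection sampling to make the locations uninformative.

\begin{lemma}\label{lem:cluster}
Let $p_0,p_1$ be random functions with values in $[1/2,3/2]$. Suppose that each has mutually independent restrictions to any disjoint finite sets between which there are no neighbours. Let $\bar P_\iota$ be the law of $n$ points drawn independently, given $p_\iota$, from the $\mu$-density $p_\iota/\int p_\iota\,d\mu$. For a finite set $\cC$ of points, put
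\[
\Delta(\cC)=\max_{\cC'\subseteq\cC}\Bigl|\E\prod_{x\in\cC'}p_0(x)-\E\prod_{x\in\cC'}p_1(x)\Bigr|.
\]
Then
\[
\TV(\bar P_0,\bar P_1)\le2e^{-n/4}+\E\min\Bigl\{1,\Bigl(\sum_{\text{\rm clusters }\cC}32^{|\cC|}\Delta(\cC)^2\Bigr)^{1/2}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Given $p_\iota$, accept each of the $8n$ points independently with probability $p_\iota(x)/2\ge1/4$. By the Chernoff bound, fewer than $n$ are accepted with probability at most $e^{-n/4}$. Otherwise the first $n$ accepted points are an independent sample from the normalised density. It therefore suffices to compare the two laws of all the points together with their acceptance marks.

The points have the same law in both cases. Given the points, the marks of different clusters are independent. On a cluster $\cC$ of size $m$, each of the $2^m$ patterns of marks has probability at least $4^{-m}$. That probability is a linear combination of the moments defining $\Delta(\cC)$, with absolute coefficients summing to at most $2^m$. The $\chi^2$-divergence on $\cC$ is thus at most $2^m4^m\{2^m\Delta(\cC)\}^2=32^m\Delta(\cC)^2$. The Kullback--Leibler divergence is no larger and adds over clusters. Pinsker's inequality completes the proof.
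\end{proof}

For a vector $t\in\mathbb N_0^{\ell-1}$, write $|t|=\sum_it_i$. Call a set of points \emph{$t$-tight} if, for every $i$ with $t_i\ge1$, it contains two distinct points with $\|x_i-x_i'\|_\infty<2\delta_{i,t_i-1}$. Every set is $0$-tight, and a $t$-tight set is $t'$-tight whenever $t'\le t$.

\begin{lemma}\label{lem:count}
For large $n$ and all $m,t$, the expected number of $t$-tight clusters of size $m$ is at most $Cn\,(Cn/M)^{m-1}2^{-|t|}$.
\end{lemma}

\begin{proof}
Fix $m$ of the points, and suppose that they are connected and $t$-tight. For each $i$ with $t_i\ge1$, choose a pair that witnesses tightness, and regard it as a link of colour $i$. Then add neighbour pairs one at a time, each joining two different components, until the $m$ points are connected. Colour each added link by a coordinate in which its endpoints are close.

There are at least $m-1$ links, and the links of any one colour form a forest. The added links also form a forest. There are at most $(m+1)^{m-1}$ forests on $m$ labelled points, so there are at most $m^{2\ell}(m+1)^{m-1}\ell^{m-1}$ possible configurations.

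Under $\mu$ the coordinates are independent and have bounded densities. Integrate out the leaves of each colour's forest in turn. An added link contributes a factor of at most $C/M$, and the witnessing link of colour $i$ contributes at most $C2^{-t_i}/M$. A given configuration therefore occurs with probability at most $(C/M)^{m-1}2^{-|t|}$, once $M\ge C$. Multiply by the number of configurations and by $\binom{8n}{m}\le(8n)^m/m!$.
\end{proof}

We next define the random perturbations. Fix smooth functions $\zeta_i$, supported in $(-1,1)^{D_i}$, with $\sum_{y\in\mathbb Z^{D_i}}\zeta_i(z-y)^2=1$ for all $z$. A \emph{field of level $t$ at node $i$} is
\[
h(z)=\sum_{y\in\mathbb Z^{D_i}}\xi_y\,\zeta_i(z/\delta_{i,t}-y),
\]
where the $\xi_y$ are independent uniform signs. The field $h$ has the same law as $-h$. Its derivatives of any fixed order $s\ge0$ are $O(\delta_{i,t}^{-s})$. Its covariance function $c_{i,t}$ satisfies
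\begin{equation}\label{eq:cov}
|c_{i,t}|\le1,\qquad c_{i,t}(z,z)=1,\qquad c_{i,t}(z,z')=0\ \text{ if }\ \|z-z'\|_\infty\ge2\delta_{i,t}.
\end{equation}
Points that are not neighbours involve disjoint sets of signs. Any function of $x$ and of the values at $x$ of independent fields therefore has the independence property required in Lemma~\ref{lem:cluster}.

\begin{lemma}\label{lem:chain}
Suppose that $(X_{v_0},\dots,X_{v_{\ell-1}})$ has $\mu$-density proportional to $\prod_{e=1}^{\ell-1}F_e(x_{e-1},x_e)$. If $\max_e\|F_e-1\|_\beta$ is below a small constant, this law factorises along the directed edges of the trek, with mechanisms that satisfy the bounds of Assumption~\ref{as:smooth}.
\end{lemma}

\begin{proof}
The sequence is a Markov chain. Its density is therefore the marginal at the top node of the trek, times the transitions leading away from that node in both directions. The joint $\mu$-density is within $C\max_e\|F_e-1\|_\beta$ of one in H\"older norm. The same holds for its marginals and their ratios. Now use $c_1<1<B$.
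\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Assume $\gamma<1/2$, so that $\Gamma(\rho_*)=\gamma$ and $\Gamma(0)<1/2$. Take $n$ large, and set
\[
M=n\log n,\qquad N=\lfloor\rho_*\log_2n\rfloor,\qquad J=(\log n)^{\ell-1},\qquad \bar D=\max_iD_i,\qquad Q=\ell+\lceil\bar D/\beta\rceil .
\]

\paragraph{Step 1: amplitudes and signs.}
There is a finite list of pairs $(\sigma_r,\lambda_r)\in\{-1,1\}\times(0,1]$, not depending on $n$, such that
\begin{equation}\label{eq:rich}
\lambda_*:=\sum_r\sigma_r\lambda_r^\ell>0,\qquad \sum_r\sigma_r\lambda_r^q=0\quad\text{for }q=\ell+1,\dots,Q.
\end{equation}
This is Richardson extrapolation. Solve the Vandermonde system at the points $1,1/2,\dots,1/(Q-\ell+1)$, clear the denominators of its rational solution, and repeat each point as often as the absolute value of its weight.

Let $t\in\mathbb N_0^{\ell-1}$ with $|t|\le N$. For $1\le e\le\ell$, put $\bar\delta_e(t)=\min(\delta_{e-1,t_{e-1}},\delta_{e,t_e})$, where the scales at nodes $0$ and $\ell$ are read as $1$. Taking $u_i=t_i/\log_2n$ in \eqref{eq:Gamma} gives
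\[
\prod_{e=1}^\ell\bar\delta_e(t)^\beta\ge n^{-\Gamma(\rho_*)}(\log n)^{-\Gamma(0)}\ge n^{-\gamma}(\log n)^{-1/2}.
\]
Define $A_e(t)=\kappa(t)\,\bar\delta_e(t)^\beta$, where $\kappa(t)>0$ is chosen so that
\begin{equation}\label{eq:prod}
\prod_{e=1}^\ell A_e(t)=\frac{\varepsilon_n}{2\lambda_*}.
\end{equation}
Then $\kappa(t)^\ell\le C(\log n)^{1/2-\ell^2}$. Consequently
\begin{equation}\label{eq:small}
J\max_t\kappa(t)\to0,\qquad \max_{e,t}A_e(t)\le n^{-\beta/\bar D}.
\end{equation}

A \emph{channel} is a triple $\tau=(t,\pi,r)$, where $|t|\le N$, $\pi\in\{0,1\}^{\ell-1}$, $\pi\le t$, and $r$ indexes the list in \eqref{eq:rich}. Its level vector is $t-\pi$. Its sign and amplitudes are
\[
\sigma_\tau=(-1)^{|\pi|}\sigma_r,\qquad A_{\tau,e}=\lambda_rA_e(t-\pi).
\]
There are at most $CJ$ channels.

\paragraph{Step 2: the priors.}
For every channel $\tau$ and every $1\le i<\ell$, draw independently a field $h_{\tau,i}$ of level $t_i-\pi_i$ at node $i$. Put $h_{\tau,0}=a$, and define
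\[
U(x)=\sum_\tau\sum_{e=1}^{\ell-1}A_{\tau,e}\,h_{\tau,e-1}(x_{e-1})h_{\tau,e}(x_e),\qquad
V(x)=b(x_\ell)\sum_\tau\sigma_\tau A_{\tau,\ell}\,h_{\tau,\ell-1}(x_{\ell-1}),
\]
\[
p_0=e^{U}(1+V),\qquad p_1=e^{U}\{1-V+\varepsilon_na(x_0)b(x_\ell)\}.
\]
By scaling, each summand of $U$ and $V$ has H\"older norm at most $C\max_t\kappa(t)$. By \eqref{eq:small}, these norms sum to $o(1)$, uniformly in the random signs. Thus $p_0$ and $p_1$ take values in $[1/2,3/2]$, and Lemma~\ref{lem:chain} applies to $e^U$.

The second factor of $p_\iota$ integrates to one in $x_\ell$, and it is an admissible mechanism at $j$. Since $\int y\,d\mu_j=0$ and $\int yb\,d\mu_j=1$, it satisfies Assumption~\ref{as:pl}. After normalisation, every realisation of $p_0$ therefore lies in $\cP_0$, and every realisation of $p_1$ lies in $\cP$ with $\theta=\varepsilon_n$. Hence $\mathcal R_n(\varepsilon_n)\ge1-\TV(\bar P_0,\bar P_1)$.

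\paragraph{Step 3: separating the channels.}
Fix points $x^1,\dots,x^m$, with $1\le m\le\log n$, no two of which agree in any block $x_i$. For $\omega$ uniform on the complex unit circle, $\E_\omega[(1+\bar\omega)e^{\omega v}]=1+v$. With independent copies $\omega_1,\dots,\omega_m$, the independence of the channels gives
\begin{equation}\label{eq:moment}
\E\prod_{s=1}^mp_\iota(x^s)=\E_\omega\Bigl[e^{\Phi_\iota(\omega)}\prod_{s=1}^m(1+\bar\omega_s)\Bigr],
\end{equation}
where
\[
\Phi_\iota=\sum_\tau\Psi_{t-\pi}\bigl(A_{\tau,1},\dots,A_{\tau,\ell-1},(-1)^\iota\sigma_\tau A_{\tau,\ell}\bigr)+\iota\,\varepsilon_n\sum_{s}\omega_sa(x_0^s)b(x_\ell^s).
\]
Here $\Psi_t$ is defined, for fixed $\omega$ and a level vector $t$, as follows. Take independent fields $h_i$ of levels $t_i$, put $h_0=a$, and set
\[
\Xi_e=\sum_sh_{e-1}(x^s_{e-1})h_e(x^s_e)\quad(e<\ell),\qquad
\Xi_\ell=\sum_s\omega_sh_{\ell-1}(x^s_{\ell-1})b(x^s_\ell),
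\]
\[
\Psi_t(A)=\log\E\exp\Bigl(\sum_{e=1}^\ell A_e\Xi_e\Bigr).
\]

Since $|\Xi_e|\le Cm$, the expectation is within $1/2$ of one on the polydisc $\max_e|A_e|\le c/m$. There the principal logarithm is analytic and bounded by one. By Cauchy's estimates,
\[
\Psi_t(A)=\sum_{\nu\in\mathbb N_0^\ell\setminus\{0\}}\psi_{t,\nu}A^\nu,\qquad|\psi_{t,\nu}|\le(m/c)^{|\nu|}.
\]
By \eqref{eq:small}, our amplitudes lie in the polydisc of half that radius, and $|\Phi_\iota|\le CJmn^{-\beta/\bar D}+Cm\varepsilon_n\le1$.

Replacing $h_i$ by $-h_i$ changes the signs of $\Xi_i$ and $\Xi_{i+1}$ only. Thus a monomial $A^\nu$ occurs in $\Psi_t$ or in $e^{\Psi_t}$ only if all entries of $\nu$ have the same parity. In particular, no non-constant proper divisor of $A_1\cdots A_\ell$ occurs. The coefficient of $A_1\cdots A_\ell$ is therefore the same in both series:
\begin{equation}\label{eq:lead}
\psi_{t,(1,\dots,1)}=\E\prod_{e=1}^\ell\Xi_e=\sum_{s_1,\dots,s_\ell}a(x_0^{s_1})\,\omega_{s_\ell}b(x_\ell^{s_\ell})\prod_{i=1}^{\ell-1}c_{i,t_i}\bigl(x_i^{s_i},x_i^{s_{i+1}}\bigr).
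\end{equation}

Now consider $\Phi_0-\Phi_1$. The monomials whose entries are all even cancel. A monomial whose entries are all odd carries, after summation over $r$, the factor $\sum_r\sigma_r\lambda_r^{|\nu|}$. By \eqref{eq:rich}, this vanishes for $\ell<|\nu|\le Q$. The terms with $|\nu|>Q$ sum to at most $CJ(mn^{-\beta/\bar D})^{Q+1}\le CJm^{Q+1}/n$ in modulus. Only $\nu=(1,\dots,1)$ remains. By \eqref{eq:prod} and \eqref{eq:lead},
\begin{equation}\label{eq:diff}
\Phi_0-\Phi_1=\varepsilon_n\sum_{\mathbf s}a(x_0^{s_1})\,\omega_{s_\ell}b(x_\ell^{s_\ell})\bigl[\mathsf S(\mathbf s)-\mathbf 1\{s_1=\dots=s_\ell\}\bigr]+O(Jm^{Q+1}/n),
\end{equation}
where $\mathbf s=(s_1,\dots,s_\ell)$ and the sum over $\pi$ has produced
\[
\mathsf S(\mathbf s)=\sum_{|t|\le N}\ \prod_{i=1}^{\ell-1}(c_{i,t_i}-c_{i,t_i-1})\bigl(x_i^{s_i},x_i^{s_{i+1}}\bigr),\qquad c_{i,-1}:=0 .
\]

\paragraph{Step 4: sparse-grid cancellation.}
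Call a set of points \emph{heavy} if it is $t$-tight for some $t$ with $|t|=N+1$. Every superset of a heavy set is heavy.

Extend the sum defining $\mathsf S(\mathbf s)$ to all $t\in\mathbb N_0^{\ell-1}$. By \eqref{eq:cov}, it has finitely many non-zero terms, and it telescopes in each coordinate to $\prod_i\mathbf 1\{s_i=s_{i+1}\}$. Also by \eqref{eq:cov}, a factor with $t_i\ge1$ can be non-zero only if $s_i\ne s_{i+1}$ and $\|x_i^{s_i}-x_i^{s_{i+1}}\|_\infty<2\delta_{i,t_i-1}$. A non-zero term with $|t|>N$ thus makes $\{x^1,\dots,x^m\}$ $t$-tight, and hence heavy.

It follows that the square bracket in \eqref{eq:diff} vanishes for every $\mathbf s$ unless the set is heavy. In all cases it is at most $CJ$ in modulus. By \eqref{eq:moment} and $|\Phi_\iota|\le1$, almost surely every cluster of size $m\le\log n$ satisfies
\[
\Delta(\cC)\le C^mJ\bigl(n^{-1}+\varepsilon_n\mathbf 1\{\cC\text{ is heavy}\}\bigr).
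\]

\paragraph{Step 5: conclusion.}
By Lemma~\ref{lem:count} with $t=0$, the probability that some cluster has more than $\log n$ points is at most $Cn\sum_{m>\log n}(C/\log n)^{m-1}\to0$. There are at most $CJ$ vectors $t$ with $|t|=N+1$. A second use of the lemma gives
\[
\E\sum_{|\cC|\le\log n}32^{|\cC|}\Delta(\cC)^2
\le CJ^2\bigl(n^{-1}+Jn\varepsilon_n^22^{-N}\bigr)\sum_{m\ge1}\Bigl(\frac C{\log n}\Bigr)^{m-1}.
\]
Since $2^N\ge n^{\rho_*}/2$ and $\rho_*=1-2\gamma$, we have $n\varepsilon_n^22^{-N}\le2(\log n)^{-2\ell^2}$. The right-hand side therefore tends to zero. Lemma~\ref{lem:cluster} gives $\TV(\bar P_0,\bar P_1)\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

Write $D=D_{\ell-1}$. The sets $\{k\},\{v_{\ell-1}\},\{j\}$ form a relay of length two. For this relay Algorithm~\ref{alg:relay} is local, and by Theorem~\ref{thm:upper} it attains the exponent $\gamma_{\loc}$. Its function \eqref{eq:Gamma} is $2\beta(1+\rho)/D$. When $\ell\ge3$, the function $\Gamma$ of the full trek is strictly larger at every $\rho$. Hence $\gamma>\gamma_{\loc}$ whenever $\gamma_{\loc}<1/2$.

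It remains to prove the lower bound when $\beta<D/4$. We embed a two-nuisance construction of the type used in \cite{robins2009} in the trek. Let $M=n^{2D/(4\beta+D)}$, so that $M/n\to\infty$ and $M^{-2\beta/D}=n^{-\gamma_{\loc}}$. Let $h$ be a field of level $0$ at node $\ell-1$.

Put $\psi_0=a$. For $1\le i\le\ell-2$, let $\psi_i$ be the hyperbolic tangent of the first coordinate of $x_i$, scaled to have unit variance under $\mu$. For a small constant $\lambda>0$, define $A>0$ by $2\lambda^{\ell-2}A^2=\varepsilon_n$. Then $A=o(M^{-\beta/D})$. Give $(x_0,\dots,x_{\ell-1})$ the $\mu$-density proportional to
\[
\{1+A\psi_{\ell-2}(x_{\ell-2})h(x_{\ell-1})\}\prod_{e=1}^{\ell-2}\{1+\lambda\psi_{e-1}(x_{e-1})\psi_e(x_e)\}.
\]
Take $f_j=1+Abh$ under the null, and $f_j=1-Abh+\varepsilon_nab$ under the alternative. By Lemma~\ref{lem:chain}, for large $n$ these laws lie in $\cP_0$ and in $\{P\in\cP:\theta=\varepsilon_n\}$, respectively.

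In a polytree, the other parents of $j$ lie off the trek. Apart from independent noise, a local test thus sees only $(x_0,x_{\ell-1},x_\ell)$. The two densities of this triple are proportional to
\[
p_0=(1+\lambda^{\ell-2}Aah)(1+Abh),\qquad p_1=(1+\lambda^{\ell-2}Aah)(1-Abh+\varepsilon_nab).
\]

We apply Lemmas~\ref{lem:cluster} and~\ref{lem:count} to these three coordinates. At a single point, both functions have mean $1+\lambda^{\ell-2}A^2ab$, so $\Delta$ vanishes on singletons. At $m$ points, each mixed moment is a polynomial in $A$ with constant term one, no linear term, and absolute coefficients summing to at most $C^m$. Thus $\Delta(\cC)\le C^{|\cC|}A^2$, and
\[
\E\sum_{\cC}32^{|\cC|}\Delta(\cC)^2\le CA^4n\sum_{m\ge2}(Cn/M)^{m-1}\le C\varepsilon_n^2\,\frac{n^2}M=C\varepsilon_n^2n^{2\gamma_{\loc}}\to0 .
\]
Hence $\mathcal R_n^{\loc}(\varepsilon_n)\to1$. \qed

\begin{thebibliography}{99}

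\bibitem{li2020}
C.~Li, X.~Shen and W.~Pan. Likelihood ratio tests for a large directed acyclic graph. \emph{Journal of the American Statistical Association}, 115:1304--1319, 2020.

\bibitem{shi2024}
C.~Shi, Y.~Zhou and L.~Li. Testing directed acyclic graph via structural, supervised and generative adversarial learning. \emph{Journal of the American Statistical Association}, 119:1833--1846, 2024.

\bibitem{chen2026}
L.~Chen, X.~Shen and W.~Pan. Causality-encoded diffusion models for interventional sampling and edge inference. arXiv:2604.21843, 2026.

\bibitem{shah2020}
R.~D.~Shah and J.~Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics}, 48:1514--1538, 2020.

\bibitem{boeken2026}
P.~Boeken, E.~Skapinakis, K.~Genin and J.~M.~Mooij. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946, 2026.

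\bibitem{sutherland2026}
D.~J.~Sutherland. Conditional independence is not (quite) pointwise testable. arXiv:2609.24221, 2026.

\bibitem{neykov2021}
M.~Neykov, S.~Balakrishnan and L.~Wasserman. Minimax optimal conditional independence testing. \emph{Annals of Statistics}, 49:2151--2177, 2021.

\bibitem{chenhore2026}
D.~Chen, R.~Hore and R.~F.~Barber. Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751, 2026.

\bibitem{zhang2026}
Y.~Zhang, Y.~Yang and X.~Shao. Conditional independence testing for random objects via generative models. arXiv:2611.28222, 2026.

\bibitem{robins2008}
J.~Robins, L.~Li, E.~Tchetgen and A.~van~der~Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2:335--421, 2008.

\bibitem{robins2009}
J.~Robins, E.~Tchetgen Tchetgen, L.~Li and A.~van~der~Vaart. Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3:1305--1321, 2009.

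\bibitem{birge1995}
L.~Birg\'e and P.~Massart. Estimation of integral functionals of a density. \emph{Annals of Statistics}, 23:11--29, 1995.

\bibitem{robinson1988}
P.~M.~Robinson. Root-$N$-consistent semiparametric regression. \emph{Econometrica}, 56:931--954, 1988.

\bibitem{rotnitzky2020}
A.~Rotnitzky and E.~Smucler. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. \emph{Journal of Machine Learning Research}, 21(188):1--86, 2020.

\bibitem{guo2023}
F.~R.~Guo, E.~Perkovi\'c and A.~Rotnitzky. Variable elimination, graph reduction and the efficient g-formula. \emph{Biometrika}, 110:739--761, 2023.

\bibitem{mackey2018}
L.~Mackey, V.~Syrgkanis and I.~Zadik. Orthogonal machine learning: power and limitations. In \emph{International Conference on Machine Learning}, 2018.

\bibitem{powell1989}
J.~L.~Powell, J.~H.~Stock and T.~M.~Stoker. Semiparametric estimation of index coefficients. \emph{Econometrica}, 57:1403--1430, 1989.

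\bibitem{honore2005}
B.~E.~Honor\'e and J.~L.~Powell. Pairwise difference estimators for nonlinear models. In \emph{Identification and Inference for Econometric Models}. Cambridge University Press, 2005.

\bibitem{newey2004}
W.~K.~Newey, F.~Hsieh and J.~M.~Robins. Twicing kernels and a small bias property of semiparametric estimators. \emph{Econometrica}, 72:947--962, 2004.

\bibitem{smolyak1963}
S.~A.~Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Doklady Akademii Nauk SSSR}, 148:1042--1045, 1963.

\bibitem{pearl2009}
J.~Pearl. \emph{Causality: Models, Reasoning, and Inference}. Cambridge University Press, second edition, 2009.

\bibitem{shen2020}
Y.~Shen, C.~Gao, D.~Witten and F.~Han. Optimal estimation of variance in nonparametric regression with random design. \emph{Annals of Statistics}, 48:3589--3618, 2020.

\end{thebibliography}

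\end{document}
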